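# The Price of Capacities in Target-Side Budget Allocation with Few Channels per Customer

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the target-side influence model of Alon, Gamzu and Tennenholtz, a customer responds to the total budget spent on the channels she follows. Influence maximization in this model contains dense $k$-subgraph when channels have capacities, and has a logarithmic approximation when they do not. We ask how far the capacities must be relaxed, and how much a relaxation can buy.

Suppose that each customer follows at most $\Delta$ channels, and that an algorithm may exceed each capacity, but not the total budget, by a factor of $\kappa$. Both parameters are fixed, and $\kappa=\infty$ is the uncapacitated problem. For $\kappa\ge\Delta$, let
$$\gamma=\min_{0\le y\le \kappa-\Delta}\left(1+\frac{\Delta}{y}\right)\ln(1+y).$$
Under the Small-Set Expansion Hypothesis, we prove that no constant ratio is achievable when $\kappa<\Delta$, and that no ratio $1/\gamma+\epsilon$ is achievable when $\kappa\ge\Delta$. In the latter case, a greedy algorithm attains $1-e^{-1/\gamma}-\epsilon$. Under that hypothesis, the best approximation factor without capacities is therefore $\ln\Delta+\ln\ln\Delta+O(1)$. If influenced customers pass the message on for one step, then $1-e^{-1/\gamma}$ is the exact approximation threshold, assuming only P $\ne$ NP.

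**Categories and Subject Descriptors:** F.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**General Terms:** Algorithms, Theory

**Keywords:** Hardness of approximation, budget allocation, resource augmentation, complete mixability

## 1. INTRODUCTION

A customer often needs several exposures to a message before she acts on it. An advertiser can supply them by coordinating the channels that the customer follows, or by spending heavily on just one of them. Coordination may be much cheaper, but it is computationally difficult. Heavy spending is easy to plan, but it may violate the limit on what a single channel can receive.

Alon, Gamzu and Tennenholtz [1] studied the two extremes of this tension. With strict capacities, their target-side model contains the dense $k$-subgraph problem, even if every customer follows only two channels. With no capacities, they obtained an $\Omega(1/\log B)$-approximation for a budget of $B$. They observed that a ratio above $1-1/e$ is NP-hard, and left the gap open.

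Our study departs from theirs in two ways:

1. Graded relaxation – capacities may be exceeded by a given factor, and we find the value of each such factor.
2. Few channels per customer – our bounds depend on the number of channels that a customer follows, rather than on the budget.

### 1.1 The influence models

An instance has a bipartite graph $G=(S,T,E)$ of *sources* and *targets*, capacities $c_s\in\mathbb N_+$, and a budget $B\in\mathbb N_+$. Every target $t$ has a set $\Gamma(t)$ of at most $\Delta$ neighbors, and an explicitly listed vector $p^t\in[0,1]^B$. An *allocation* is a vector $b$ of nonnegative integers indexed by $S$. We write $b(X)=\sum_{s\in X}b_s$ and $|b|=b(S)$. Independently of the other targets, $t$ becomes active with probability
$$1-\prod_{i=1}^{b(\Gamma(t))}(1-p^t_i).$$
A target has *threshold* $d$ if $p^t$ is the $d$th unit vector. We consider two objectives $F(b)$:

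- **Target-side model** – $F(b)$ is the expected number of active targets. This is the model of [1].
- **Target-side model with followers** – There is also a set of *followers*. Each follows an arbitrary set of targets, and becomes active if one of them does. Here $F(b)$ is the expected number of active followers.

The second model contains the first: give each target a private follower. With $\Delta=1$, it also contains the source-side model of [1]: turn each edge into a target and each customer into a follower.

Fix a rational $\kappa\ge1$, or $\kappa=\infty$. An allocation is *$\kappa$-feasible* if $|b|\le B$ and $b_s\le\kappa c_s$ for all $s$. It is *feasible* if it is $1$-feasible, and OPT is the best value of a feasible allocation. An *$(\alpha,\kappa)$-approximation* returns a $\kappa$-feasible allocation of value at least $\alpha\cdot\mathrm{OPT}$. For $\kappa=\infty$, this is equivalent to an ordinary $\alpha$-approximation for the uncapacitated problem.

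### 1.2 Our results

Throughout, $\Delta$, $\kappa$ and $\epsilon>0$ are constants. Define
$$\psi(y)=\left(1+\frac\Delta y\right)\ln(1+y),\qquad \psi(0)=\Delta,\qquad \gamma=\min_{0\le y\le\kappa-\Delta}\psi(y).$$
Let $\rho=1/\gamma$ if $\kappa\ge\Delta$, and let $\rho=0$ otherwise.

**Target-side model.** Under the Small-Set Expansion Hypothesis (SSEH), a $(\rho+\epsilon,\kappa)$-approximation is NP-hard (Theorem 2). For $\kappa\geq\Delta$, a deterministic polynomial-time algorithm gives a $(1-e^{-\rho}-\epsilon,\kappa)$-approximation (Theorem 1).

These bounds are close, since $1/(1-e^{-\rho})\le 1/\rho+1/2+\rho/12$. For all $\kappa\ge\Delta\ge2$, they place the optimal approximation factor between $\gamma$ and $\gamma+0.55$, under SSEH. Without capacities, $\gamma=\ln\Delta+\ln\ln\Delta+1+o(1)$ as $\Delta$ grows.

**Target-side model with followers.** The same algorithm applies, and a $(1-e^{-\rho}+\epsilon,\kappa)$-approximation is NP-hard with no further hypothesis (Theorem 3). This determines the threshold for every $\Delta$ and $\kappa$. The ratio $1-1/e$ of the source-side model is the case $\Delta=1$.

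**Three regimes.** Below $\kappa=\Delta$, we have $\rho=0$. At $\kappa=\Delta$, it jumps to $1/\Delta$. For $\Delta\ge3$, it then increases until $\kappa=(1+o(1))\Delta\ln\Delta$, and stays constant from there on. Some values follow.

| $\Delta$ | $\kappa$ | $\gamma$ | $1-e^{-\rho}$ | $\rho$ |
|---|---|---|---|---|
| 1 | $\ge1$ | 1 | 0.632 | 1 |
| 2 | $\ge2$ | 2 | 0.393 | 0.500 |
| 3 | 3 | 3 | 0.283 | 0.333 |
| 3 | $\infty$ | 2.746 | 0.305 | 0.364 |
| 10 | 10 | 10 | 0.095 | 0.100 |
| 10 | 20 | 4.796 | 0.188 | 0.209 |
| 10 | $\infty$ | 4.560 | 0.197 | 0.219 |

### 1.3 Related work

We know of no earlier improvement on the bounds of [1] for the uncapacitated target-side model. The source-side result was extended to submodular functions on the integer lattice by Soma et al. [14]. Tight ratios are known for coverage with concave responses [3, 4]. Kempe, Kleinberg and Tardos [10] studied marketing actions followed by propagation, assuming diminishing returns. Threshold responses fall outside all of these settings.

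Our algorithm is a variant of the source-side algorithm of [1], which builds on Sviridenko [15]. Guarantees of the form $1-e^{-\rho}$ are familiar from weak submodularity [5], where they are tight in the oracle model [9].

Theorem 2 extends the known hardness of dense $k$-subgraph under SSEH [11], which covers the case $\Delta=2$, $\kappa<2$. The reduction for Theorem 3 is in the spirit of Feige's reduction for maximum coverage [8]. Geometrically spaced scales appear in hardness proofs for unique coverage [6].

For $\kappa=\infty$, the constant $\gamma$ is known in statistics. Vovk and Wang [16] showed that it is the least multiplier that turns the harmonic mean of $\Delta$ arbitrarily dependent p-values into a p-value. Two of our lemmas adapt ideas from that literature. Lemma 1 is a form of the dual bound of Embrechts and Puccetti [7], and Lemma 4 modifies the extremal couplings of [17, 18]. Our contribution is to show that this extremal problem, truncated according to $\kappa$, controls approximability.

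## 2. A GREEDY GUARANTEE

This section gives the algorithm against which our lower bounds are measured. We work in the model with followers and assume $\kappa\ge\Delta$. Note that $F$ can be evaluated exactly in polynomial time.

### 2.1 The algorithm

Let $y^*$ attain the minimum that defines $\gamma$. Set $h=\lceil y^*+\Delta\rceil$ and $\ell=h\lceil\Delta/\epsilon\rceil$. Given an allocation $b$ and a *step limit* $K$, call a pair $\langle s,k\rangle$ *admissible* if $k\in\{1,\dots,K\}$ and $b_s+k\le\kappa c_s$. Its *rate* is the increase in $F$ from adding $k$ units to $s$, divided by $k$.

We run the following procedure for every feasible $b^0$ that funds at most $\ell$ sources, and every $K\in\{1,\dots,B\}$. The best result is returned.

> **Algorithm 1** BoundedStepGreedy$(b^0,K)$
>
> 1. Set $b\leftarrow b^0$.
> 2. While $B-|b|\ge K$ and an admissible pair exists, choose an admissible pair $\langle s,k\rangle$ of largest rate, and set $b_s\leftarrow b_s+k$.
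> 3. Return $b$.

The output is $\kappa$-feasible, and the running time is polynomial.

### 2.2 Analysis

For $y\ge0$, let
$$x_0=\frac1{y+\Delta},\qquad x_1=\frac{y+1}{y+\Delta},\qquad \mu=\frac1{\psi(y)}.$$
These quantities satisfy
$$\mu\ln(x_1/x_0)=x_1-x_0=1-\Delta x_0. \tag{1}$$
For a random vector $\lambda\in[0,1]^\Delta$, write $n(x)=\sum_i\Pr[\lambda_i\ge x]$. One should think of $\lambda$ as the shares that the neighbors of a random target contribute to its exposure. A neighbor with share at least $x$ can supply the whole exposure if its budget is multiplied by $1/x$.

**Lemma 1.** *If $\sum_i\lambda_i=1$ always holds, then for every $y\ge0$ there is $x\in[x_0,x_1]$ with $x\,n(x)\ge\mu$.*

*Proof.* If $y=0$, take $x=1/\Delta$ and note that $n(x)\ge1$. If $y>0$, then
$$\int_{x_0}^{x_1}n(x)\,dx=\mathbb E\sum_i\big(\min\{\lambda_i,x_1\}-x_0\big)_+\ge x_1-x_0 .$$
Indeed, if some $\lambda_i\ge x_1$, its term alone equals $x_1-x_0$. Otherwise, the sum is at least $1-\Delta x_0=x_1-x_0$. By (1), the function $\mu/x$ has integral exactly $x_1-x_0$ over this interval. Hence $n(x)<\mu/x$ cannot hold throughout it. □

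It is convenient to realize the randomness through independent thresholds $\theta_t\in\{1,\dots,B,\infty\}$, with $\Pr[\theta_t\le k]=1-\prod_{i\le k}(1-p_i^t)$. Target $t$ is then active exactly when $b(\Gamma(t))\ge\theta_t$.

**Lemma 2.** *Let $b^0$ and $b'$ have disjoint supports and a feasible sum, and let $K\ge h\max_s b'_s$. Suppose that $b\ge b^0$ is $\kappa$-feasible and $D=F(b^0+b')-F(b)>0$. Then some admissible pair has rate at least $\rho D/|b'|$.*

*Proof.* Fix the thresholds, and consider a follower who is active under $b^0+b'$ but not under $b$. Charge her to one of her targets that is active under $b^0+b'$. Let $\chi_t$ be the expected number of followers charged to $t$, so that $\sum_t\chi_t\ge D$. If $\chi_t>0$, then $b'(\Gamma(t))>0$, because $b\ge b^0$.

Choose $t$ with probability proportional to $\chi_t$. Let $\lambda$ list the shares $b'_s/b'(\Gamma(t))$ for $s\in\Gamma(t)$, padded with zeros. Lemma 1 gives $x\ge1/(y^*+\Delta)$ with $x\,n(x)\ge\rho$.

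For each $s$ in the support of $b'$, consider separately the move that raises $b_s$ to $\max\{b_s,\lfloor b'_s/x\rfloor\}$. Since $b'_s/x\le\min\{\kappa c_s,K\}$, this move is either empty or admissible. The costs of all the moves sum to at most $|b'|/x$.

Suppose that $s$ has share at least $x$ in $t$. Then $\lfloor b'_s/x\rfloor\ge b'(\Gamma(t))$, since the right-hand side is an integer. As $b^0_s=0$, the exposure of $t$ after the move is at least $(b^0+b')(\Gamma(t))$. The move therefore activates every follower charged to $t$.

It follows that the gains of the moves sum to at least $n(x)\sum_t\chi_t\ge\rho D/x$. One of the nonempty moves thus has the claimed rate. □

**Theorem 1.** *For fixed $\kappa\ge\Delta$ and $\epsilon>0$, the algorithm is a $(1-e^{-\rho}-\epsilon,\kappa)$-approximation in both models.*

*Proof.* Let $b^*$ be optimal. If it funds at most $\ell$ sources, it is one of the enumerated allocations. Otherwise, sort its sources by nonincreasing budget, and split the first $\ell$ into $\lceil\Delta/\epsilon\rceil$ blocks of size $h$.

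Charge each follower who is active under $b^*$ to one of her active targets. The expected charges sum to OPT, and each target is adjacent to at most $\Delta$ blocks. So for some block, the adjacent targets have expected total charge at most $\epsilon\cdot\mathrm{OPT}$. Discard this block.

Let $b^0$ be the restriction of $b^*$ to the other blocks, and let $b'$ be its restriction to the sources after the first $\ell$. Then $F(b^0+b')\ge(1-\epsilon)\mathrm{OPT}$. Set $K=h\max_s b'_s$. The discarded block had budget at least $K$, so
$$B\ge|b^0|+|b'|+K. \tag{2}$$

Consider the run on $(b^0,K)$, and track $D=F(b^0+b')-F(b)$. If $D$ ever becomes nonpositive, we are done. Otherwise, Lemma 2 shows that the loop ends only when $B-|b|<K$. By (2), it has then spent more than $|b'|$. A step of size $k$ multiplies $D$ by at most $1-\rho k/|b'|\le e^{-\rho k/|b'|}$. The final value is therefore at least $(1-e^{-\rho})F(b^0+b')$. □

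## 3. LOWER BOUNDS

In this section, we construct an example in which coordinated spending activates every target, while spending on single sources is only about $\rho$ times as efficient. We then embed the example in two reductions that make coordination intractable.

### 3.1 A hard example

We first locate the minimum of $\psi$.

**Lemma 3.** *There is $y_\Delta\ge\max\{0,\Delta-2\}$ such that $\psi$ decreases on $[0,y_\Delta]$ and increases afterwards. We have $y_\Delta=0$ exactly when $\Delta\le2$. Moreover, $\mu\le\Delta x_0x_1$ for $0\le y\le y_\Delta$, with equality at $y=y_\Delta$.*

*Proof.* We have $\psi'(y)=g(y)/y^2$, where
$$g(y)=\frac{y(y+\Delta)}{1+y}-\Delta\ln(1+y),\qquad g'(y)=\frac{y(y+2-\Delta)}{(1+y)^2}.$$
Note that $g(0)=0$ and $g(y)\to\infty$. If $\Delta\le2$, then $g$ is positive for $y>0$. If $\Delta\ge3$, then $g$ changes sign once, from negative to positive, at a point beyond $\Delta-2$. For $y>0$, the inequality $g(y)\le0$ rearranges to $\mu\le\Delta x_0x_1$, with the same equality case. At $y=0$, both sides equal $1/\Delta$. □

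This also gives the asymptotics in Subsection 1.2. With $v=y_\Delta/\Delta$, the equation $g(y_\Delta)=0$ yields $v+1=\ln\Delta+\ln v+o(1)$. Hence $v=\ln\Delta+\ln\ln\Delta-1+o(1)$, and $\psi(y_\Delta)=v+2+o(1)$.

Next, we show that Lemma 1 is tight. We use the following theorem on complete mixability.

**Fact (Wang and Wang [17]).** *Suppose that a distribution has a monotone density on its support $[a,a']$, and its mean lies between $a+(a'-a)/\Delta$ and $a'-(a'-a)/\Delta$. Then there are $\Delta$ random variables, each with this distribution, whose sum is almost surely constant.*

**Lemma 4.** *For every $\epsilon>0$, there are a number $\xi\ge0$ and a random vector $\lambda\in[0,1]^\Delta$ such that:*

- *$\xi=0$ or $\xi<1/\kappa$;*
- *$\sum_i\lambda_i\ge1$ almost surely;*
- *$x\,n(x)\le\rho+\epsilon$ for all $x>\xi$.*

*Proof.* If $\kappa<\Delta$, take $\xi=1/\Delta$ and $\lambda=(1/\Delta,\dots,1/\Delta)$. If $\Delta=1$, take $\xi=0$ and $\lambda=1$. Otherwise, choose $y$ and $\xi$ as follows.

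- If $\kappa-\Delta\ge y_\Delta$, take $y=y_\Delta$ and $\xi=0$. Then $\mu=\rho$.
- If $\kappa-\Delta<y_\Delta$, take $y\in(\kappa-\Delta,y_\Delta)$ so close to $\kappa-\Delta$ that $\mu\le\rho+\epsilon$. Take any $\xi$ with $x_0<\xi<\min\{x_1,1/\kappa\}$.

By (1), $\mu<x_1$ when $y>0$. When $y=0$, we have $\mu=x_1$. The vector $\lambda$ is a mixture of two kinds of vectors.

With probability $\mu/x_1$, the vector is *lopsided*. Its first coordinate $Y\in[x_1,1]$ satisfies $\Pr[Y\ge x]=x_1/x$ on that interval. Each other coordinate equals $(1-Y)/(\Delta-1)$, which is at most $x_0$.

With the remaining probability, the vector is *balanced*. This case arises only for $y>0$. Let $\nu$ be the measure on $[x_0,x_1]$ with density $\mu/x^2$, plus an extra mass
$$\nu_0=\Delta-\frac{\mu}{x_0x_1}$$
spread uniformly over $[x_0,\xi]$. By Lemma 3, $\nu_0\ge0$, and there is no extra mass when $\xi=0$. Using (1), the total mass of $\nu$ is
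$$\frac{\mu}{x_0}-\frac{\mu}{x_1}+\nu_0=\Delta\Big(1-\frac\mu{x_1}\Big),$$
and its first moment is at least
$$\mu\ln(x_1/x_0)+\nu_0x_0=1-\frac{\mu}{x_1}.$$
After normalization, $\nu$ therefore has mean at least $1/\Delta=x_0+(x_1-x_0)/\Delta$. Its density is nonincreasing, so its mean is at most $(x_0+x_1)/2$. The Fact gives $\Delta$ coordinates with this distribution and a constant sum, which is at least $1$. They form the balanced vector.

It remains to show that $n(x)\le\mu/x$ for $\xi<x\le1$. If $x>x_1$, only $Y$ contributes, and $n(x)=\mu/x$. If $\max\{x_0,\xi\}<x\le x_1$, then
$$n(x)=\frac\mu{x_1}+\nu([x,x_1])=\frac\mu x.$$
Finally, suppose that $\xi=0$ and $0<x\le x_0$. Only the small coordinates of a lopsided vector can be below $x$, so
$$n(x)=\Delta-\frac{(\Delta-1)\mu}{1-(\Delta-1)x}.$$
Since $\mu=\Delta x_0x_1$ in this case, the desired bound is equivalent to $x(1-(\Delta-1)x)\le x_0x_1$. This is an equality at $x=x_0$. The left-hand side increases up to $x=1/(2\Delta-2)$, and $x_0\le1/(2\Delta-2)$ because $y_\Delta\ge\Delta-2$. □

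We now turn these shares into a finite example. Each source should take part in targets of many sizes, so that its capacity says almost nothing about its share. We arrange this by repeating the distribution over many scales.

**Lemma 5.** *For every $\epsilon>0$, there are disjoint finite sets $Z_1,\dots,Z_\Delta$ of ports, positive integer capacities $c_z$ with total $C$, and a finite list $\Omega$ of patterns $(d;z_1,\dots,z_\Delta)$, with $d\in\mathbb N_+$ and $z_i\in Z_i$, such that:*

*(a) Every pattern satisfies $\sum_i c_{z_i}\ge d$.*

*(b) For every $i$, every $z\in Z_i$ and every $0\le k\le\kappa c_z$, a uniformly random pattern satisfies*
$$\Pr[z_i=z\text{ and }d\le k]\le(\rho+\epsilon)\,\frac kC .$$

*Proof.* Apply Lemma 4 with $\epsilon'=\epsilon/3$, and permute the coordinates of $\lambda$ at random. Then $\Pr[\lambda_i\ge x]\le(\rho+\epsilon')/(\Delta x)$ for every $i$ and every $x>\xi$.

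Let $\beta=1+1/N$ for a large integer $N$. If $\xi>0$, we require $\beta\kappa\xi<1$. Choose an integer $L\geq1$ with $\beta^L\ge\Delta/\epsilon'$. Round each $\lambda_i$ up to the nearest member of $\{\beta^{-L},\dots,\beta^{-1},1\}$, and call the result $\beta^{-m_i}$.

Let $m\ge0$ be an integer with $\beta^m\le\kappa$. We claim that $\Pr[m_i\le m]\le(\rho+\epsilon')\beta^{m+1}/\Delta$. For $m<L$, this holds because $m_i\le m$ implies $\lambda_i>\beta^{-m-1}>\xi$. For $m\ge L$, the bound is at least $1$.

Perturb the distribution of $(m_1,\dots,m_\Delta)$ within its finite support to make all probabilities rational. A small enough perturbation ensures that
$$\Pr[m_i\le m]\le\frac{(\rho+2\epsilon')\beta^{m+1}}{\Delta}\qquad\text{for all integers }m\ge0\text{ with }\beta^m\le\kappa. \tag{3}$$

Take a large integer $J>L$, and let $d_j=N^{J-j}(N+1)^j$ for $0\le j\le J$. Consecutive values have ratio $\beta$, and the product $H=d_jd_{J-j}$ does not depend on $j$. Each $Z_i$ has $d_{J-j}$ ports of *scale* $j$, each of capacity $d_j$. Thus $C=\Delta(J+1)H$.

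To draw a pattern, choose $j_0$ uniformly from $\{L,\dots,J\}$, and independently draw $(m_1,\dots,m_\Delta)$. Set $d=d_{j_0}$, and let $z_i$ be a uniform port of scale $j_0-m_i$ in $Z_i$. All probabilities are rational, so this is the uniform distribution on a finite list with repetitions.

Property (a) holds because $\sum_ic_{z_i}=d\sum_i\beta^{-m_i}\ge d$.

For (b), let $z$ have scale $j$. If $k<d_j$, the event is impossible. Otherwise, let $m$ be the largest integer with $\beta^m\le k/d_j$, and note that $\beta^m\le\kappa$. The event requires that $m_i\le m$, that $j_0=j+m_i$, and that $z$ is chosen among the ports of its scale. By (3), its probability is at most
$$\frac{(\rho+2\epsilon')\beta k}{\Delta d_j}\cdot\frac1{J-L+1}\cdot\frac1{d_{J-j}}
=(\rho+2\epsilon')\,\beta\,\frac{J+1}{J-L+1}\cdot\frac kC .$$
Taking $N$, and then $J$, large enough proves (b). □

### 3.2 Hardness results

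Fix $\epsilon\in(0,1)$ and the example of Lemma 5, whose size is a constant. Both reductions give each target a threshold and exactly $\Delta$ distinct neighbors, one for each $Z_i$. They share one observation: an active target either has a neighbor whose budget alone reaches the threshold, or has at least two funded neighbors.

**A reduction from small-set expansion.** Consider a regular graph on a vertex set $V$. Let $u$ be a uniform vertex and $v$ a uniform neighbor of $u$. For $X\subseteq V$, write $\mathrm{in}(X)=\Pr[u\in X,\ v\in X]$. SSEH [11, 12] states that for every $\eta>0$ there is $\delta>0$ for which the following cases are NP-hard to distinguish:

- Yes: some set $X$ of size $\delta|V|$ has $\mathrm{in}(X)\ge(1-\eta)\delta$.
- No: every set $X$ of size $\delta|V|$ has $\mathrm{in}(X)\le\eta\delta$.

We may assume $\delta|V|\ge2$. In the No case, for every $M\ge1$,
$$|X|\le M\delta|V|\quad\Longrightarrow\quad \mathrm{in}(X)\le2M^2\eta\delta. \tag{4}$$
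For $|X|\le\delta|V|$, this follows by enlarging $X$. For larger $X$, take a random subset of size $\delta|V|$. It retains any two given vertices of $X$ with probability at least $1/(2M^2)$.

Create a source $(v,z)$ of capacity $c_z$ for each vertex $v$ and port $z$, and set $B=\delta|V|C$. A *probe* at a vertex $u$ consists of a pattern $(d;z_1,\dots,z_\Delta)$ and a sequence of neighbors $v_1,\dots,v_\Delta$ of $u$, with repetitions allowed. For each $u$ and each probe at $u$, create a target of threshold $d$ adjacent to the sources $(v_i,z_i)$.

In a uniformly random target, each $v_i$ is uniform in $V$ and independent of the pattern. Given $u$, the $v_i$ are independent.

In the Yes case, fund every source $(v,z)$ with $v\in X$ to capacity. This costs exactly $B$. By (a), a target is active whenever all its $v_i$ lie in $X$. The fraction of active targets is therefore at least
$$\Pr[u\in X]-\Delta\Pr[u\in X,\ v\notin X]\ge(1-\Delta\eta)\delta.$$

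In the No case, let $b$ be any $\kappa$-feasible allocation. By (b), the fraction of targets whose threshold is reached by a single neighbor is at most
$$\frac1{|V|}\sum_{v,z}(\rho+\epsilon)\frac{b_{v,z}}C\le(\rho+\epsilon)\delta .$$

Let $X$ be the set of vertices with a funded source. Since budgets are integers, $|X|\le C\delta|V|$. Let $q(u)$ be the fraction of the neighbors of $u$ that lie in $X$, so that $\mathbb E\,q(u)\le C\delta$. The fraction of targets with two funded neighbors is at most $\Delta^2\,\mathbb E\,q(u)^2$.

For $\tau\in(0,1)$, the set $X'=\{u:q(u)>\tau\}$ has size at most $C\delta|V|/\tau$. Applying (4) with $M=2C/\tau$ gives
$$\mathbb E\,q(u)^2\le\tau C\delta+\mathrm{in}(X\cup X')\le\Big(\tau C+\frac{8C^2\eta}{\tau^2}\Big)\delta .$$

Choose $\tau$, and then $\eta$, so that the last bound is at most $\epsilon\delta/\Delta^2$ and $\Delta\eta\le\epsilon$. In the Yes case, a feasible allocation then activates a fraction at least $(1-\epsilon)\delta$ of the targets. In the No case, every $\kappa$-feasible allocation activates a fraction at most $(\rho+2\epsilon)\delta$. Since $\epsilon$ is arbitrary, we have proved the following.

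**Theorem 2.** *Assume SSEH. For all fixed $\Delta$, $\kappa\in[1,\infty]$ and $\epsilon>0$, a $(\rho+\epsilon,\kappa)$-approximation is NP-hard in the target-side model with target degree at most $\Delta$.*

**A reduction from label cover.** A label cover instance consists of a biregular bipartite graph on $V\cup U$, alphabets $\Sigma$ and $R$, and a map $\pi_{vu}:\Sigma\to R$ for each edge. A labeling gives each $v\in V$ a label in $\Sigma$ and each $u\in U$ a label in $R$. It satisfies the edge $(v,u)$ if $\pi_{vu}$ maps the first label to the second. For every $\delta>0$, there are constant-size alphabets for which the following cases are NP-hard to distinguish [2, 8, 13]:

- Yes: some labeling satisfies every edge.
- No: every labeling satisfies at most a $\delta$ fraction of the edges.

Define probes at $u\in U$ as before. Set $B=|V|C$, and create the following nodes.

- There is a source $(v,a,z)$ of capacity $c_z$ for each $v\in V$, label $a\in\Sigma$ and port $z$.
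- There is a group of targets $T(u,\omega,r)$ for each $u\in U$, probe $\omega$ at $u$, and $r\in R$. It has one target for every tuple $(a_1,\dots,a_\Delta)$ with $\pi_{v_iu}(a_i)=r$ for all $i$. This target has threshold $d$ and neighbors $(v_i,a_i,z_i)$.
- There is a follower for each $u\in U$ and each tuple $(\omega_r)_{r\in R}$ of probes at $u$. She follows all targets in $\bigcup_rT(u,\omega_r,r)$.

The instance has polynomial size, since the alphabets and the example have constant size. By regularity, every $u$ has the same number of followers.

In the Yes case, fix a satisfying labeling, and fund $(v,a,z)$ to capacity whenever $a$ is the label of $v$. This costs $B$. If $r$ is the label of $u$, then by (a) every group $T(u,\omega,r)$ has an active target. Hence all followers are active.

In the No case, let $b$ be $\kappa$-feasible. Let $f(u,r)$ be the probability, over a uniform probe $\omega$ at $u$, that $T(u,\omega,r)$ has an active target. Given $u$, a random follower has independent probes. The fraction of inactive followers is therefore
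$$\mathbb E_u\prod_{r\in R}\big(1-f(u,r)\big). \tag{5}$$

Let $L_v$ be the set of labels $a$ for which some source $(v,a,z)$ is funded. Then $\mathbb E_v|L_v|\le C$. Let $q(u,r)$ be the fraction of neighbors $v$ of $u$ with $r\in\pi_{vu}(L_v)$. Let $f_1(u,r)$ be the probability that a uniform probe at $u$ has $b_{v_i,a,z_i}\ge d$ for some $i$ and some $a$ with $\pi_{v_iu}(a)=r$.

An active target needs a funded neighbor, and it needs two unless one suffices alone. Thus
$$f\le\Delta q\qquad\text{and}\qquad f\le f_1+\Delta^2q^2. \tag{6}$$
Along a given edge, each label $a$ projects to exactly one $r$. So (b) and a union bound give
$$\mathbb E_u\sum_rf_1(u,r)\le\frac1{|V|}\sum_{v,a,z}(\rho+\epsilon)\frac{b_{v,a,z}}C\le\rho+\epsilon. \tag{7}$$

We next show that $q^*(u)=\max_rq(u,r)$ is usually small. Give each $u$ a label attaining this maximum. Give each $v$ a uniform label from $L_v$, or any label if $L_v$ is empty.

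On a fraction $\mathbb E\,q^*$ of the edges, the label of $u$ lies in $\pi_{vu}(L_v)$. For any $M>0$, at most a fraction $C/M$ of all edges have $|L_v|>M$. The expected fraction of satisfied edges is therefore at least $(\mathbb E\,q^*-C/M)/M$, and it is at most $\delta$. Taking $M=\sqrt{C/\delta}$ yields
$$\mathbb E_u\,q^*(u)\le2\sqrt{C\delta}. \tag{8}$$

Call $u$ *good* if
$$\sum_rq(u,r)\le\frac C\epsilon\qquad\text{and}\qquad q^*(u)\le\frac{\epsilon^2}{2\Delta^2C}.$$
We have $\mathbb E_u\sum_rq(u,r)\le\mathbb E_v|L_v|\le C$. By Markov's inequality and (8), a small enough constant $\delta$ makes all but a $2\epsilon$ fraction of $U$ good.

For a good $u$, we have $f(u,r)\le1/2$ for all $r$, and $2\Delta^2\sum_rq(u,r)^2\le\epsilon$. Using (6) and the inequality $1-f\ge e^{-f-f^2}$ for $0\le f\le1/2$, we get
$$\prod_r\big(1-f(u,r)\big)\ge\exp\Big(-\sum_rf_1(u,r)-\epsilon\Big).$$
The right-hand side is at most $1$ for every $u$, good or not. By Jensen's inequality and (7), the quantity (5) is thus at least
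$$\mathbb E_u\exp\Big(-\sum_rf_1(u,r)-\epsilon\Big)-2\epsilon\ \ge\ e^{-\rho-2\epsilon}-2\epsilon\ \ge\ e^{-\rho}-4\epsilon .$$
So at most a fraction $1-e^{-\rho}+4\epsilon$ of the followers are active. Rescaling $\epsilon$ proves that Theorem 1 is tight.

**Theorem 3.** *For all fixed $\Delta$, $\kappa\in[1,\infty]$ and $\epsilon>0$, a $(1-e^{-\rho}+\epsilon,\kappa)$-approximation is NP-hard in the target-side model with followers and target degree at most $\Delta$. This holds even when some feasible allocation activates every follower.*

### 3.3 Discussion and extensions

**Extra budget.** Suppose that the algorithm may also spend $\sigma B$ for a constant $\sigma\ge1$, with the probability vectors padded by zeros. In both reductions, the bounds on single-source activation and on the number of funded sources grow by a factor of $\sigma$. The same arguments then prove Theorems 2 and 3 with $\sigma\rho$ in place of $\rho$.

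Theorem 1 extends in the same way. If the loop uses $\sigma B$ in place of $B$, then by (2) it has room to spend more than $\sigma|b'|$. In the model with followers, the threshold is therefore $1-e^{-\sigma\rho}$. In particular, no constant increase in the budget compensates for having $\kappa<\Delta$.

**Longer propagation.** Theorem 1 remains true if the number of active followers is replaced by a monotone submodular function of the active targets that vanishes on the empty set. This requires an oracle for $F$. In both charging arguments, order the newly active targets and charge each its marginal value. By submodularity, activating any subset of them gains at least their charges.

## 4. CONCLUDING REMARKS

When customers follow a bounded number of channels, one function $\psi$ describes the value of relaxing capacities. It gives the exact NP-hardness threshold when influence propagates for one step. Without propagation, it gives the optimal approximation factor to within an additive $0.55$, under SSEH.

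Two questions remain for the model without propagation. The first is to close the additive gap; for $\Delta=2$ and $\kappa\ge2$, our bounds on the ratio are $1-1/\sqrt e$ and $1/2$. The second is to prove Theorem 2 assuming only P $\ne$ NP.
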